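\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\usepackage[a4paper,margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\cl}{\operatorname{cl}}
\newcommand{\dist}{\operatorname{dist}}

\title{Dimension-Free Nonlinear Filtering without Locality or Log-Concavity:\\ A Restarted Yau--Yau Algorithm for Strong Sensors and Small Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

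\begin{document}
\maketitle

\begin{abstract}
We prove that a strong sensor breaks the curse of dimensionality in nonlinear filtering even when all coordinates interact. An $r$-dimensional diffusion with drift $f$, unit additive noise and known initial state is observed through $\gamma h$ in unit white noise. We assume that $f$, $h$ and their Laplacians are Lipschitz, that $h$ has $O(r)$ components and satisfies a strong monotonicity condition, and that $\E|f(X_t)|^2=O(r)$. If $\gamma\ge C\log^3(1/\varepsilon)$, a restarted Yau--Yau filter whose samples are moved by Langevin steps approximates the optimal filter, in mean and in Wasserstein distance, with per-coordinate error $\varepsilon\gamma^{-1/2}$, uniformly in time. The optimal filter's own long-run error is of order $\gamma^{-1/2}$. Each output needs $O(\varepsilon^{-8}\log^2(1/\varepsilon))$ evaluations of the model and its adjoint. Neither this number nor the required gain depends on $r$. No sparsity, weak coupling, mixing, log-concavity or functional inequality for the posterior is assumed. A small-noise version covers partially observed systems that satisfy a Riccati-type inequality. The proof rests on a new multi-scale estimate, which shows that the posterior energy gradient is strongly monotone about the true trajectory, on average and up to an exponentially small defect. For a fixed gain, the guarantee stops at $\varepsilon=\exp(-c\gamma^{1/3})$.
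\end{abstract}

\section{Introduction}

Nonlinear filtering seeks the conditional law of a hidden state $X_t\in\R^r$ given noisy observations. The Duncan--Mortensen--Zakai (DMZ) equation describes this law exactly, and the Yau--Yau filter \cite{YY} solves it by alternating a Kolmogorov propagation with a multiplicative correction. The difficulty is the dimension. Grids have exponential size in $r$, and bootstrap particle filters need exponentially many particles \cite{BLB}.

Rigorous ways around this difficulty use special structure. Block particle filters have dimension-free error for local, weak interactions \cite{RvH}. Mean-field Yau--Yau filters apply to homogeneous pairwise interactions \cite{ZSCY}, and tensor-train methods are efficient while the ranks remain small \cite{MYZ}. Dimension-free filter stability holds for affine drifts and log-concave likelihoods \cite{Whiteley}. Ensemble Kalman filters approximate the optimal filter in linear models \cite{CSW}, and in nearly linear models up to a bias proportional to the nonlinearity \cite{CMSV}. For accurate observations, Picard \cite{Picard} proved near-optimality of the extended Kalman filter in fixed dimension. In the same regime, ensemble Kalman--Bucy filters track the state \cite{dWRS}, with dimension-free bounds when interactions have short range \cite{dWT}. Tracking bounds control the distance to the state, and do not show that the conditional law is recovered. For static nonlinear inverse problems, Nickl and Wang \cite{NW} and Bohr and Nickl \cite{BN} proved polynomial complexity of Langevin sampling. They show that the energy is convex on a region carrying most of the posterior mass, provided that the sample size is large relative to the dimension.

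Yau and Niu \cite{YN} recently combined the Yau--Yau filter with a small point cloud that is generated once and restarted around the current estimate. They report experiments up to $r=1000$, measured by the error per coordinate. Their error bound contains a star-discrepancy and Hardy--Krause variations, so it does not give a dimension-free budget. One feature of their large-scale test is suggestive: the sensor $(x-100)^3$ has slope about $3\times10^4$ near the origin. This raises a precise question. Does a large gain, \emph{fixed independently of the dimension}, allow a restarted filter with a fixed budget to compute the optimal estimate, however the coordinates are coupled?

In this work we show that the answer is yes for smooth Lipschitz coefficients and strongly monotone sensors, down to an error that is stretched-exponentially small in the gain. The samples are moved instead of being reweighted. The contributions are: (i) a \textbf{dimension-free, time-uniform error bound} against the exact continuous-time filter, under Lipschitz, moment, detectability and small-curvature conditions (Theorem~\ref{thm:main}); (ii) a \textbf{multi-scale estimate} for stochastic sums whose integrand anticipates the noise (Theorem~\ref{thm:noise}); (iii) \textbf{monotonicity about the true trajectory}, which replaces log-concavity (Theorem~\ref{thm:mono}); (iv) \textbf{thresholds for large gain and small noise} that are polylogarithmic in the accuracy and independent of $r$ (Section~\ref{sec:gain}).

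The main new ingredient is (ii), and the other tools have known origins. Langevin sampling of trajectories goes back at least to \cite{AHSV}, and its analysis by synchronous coupling is standard for convex energies \cite{DM}. That the truth is distributed as a posterior sample is the Nishimori property \cite{ZK}. The proof of (ii) draws on Maurey's empirical method \cite{Pisier}, on chaining with relative entropy \cite{AB,AAV}, and on the matrix Laplace transform \cite{AW}.

\section{Restarted Yau--Yau Algorithm}

\subsection{Continuous-Time Nonlinear Filtering Problem}
Consider
\begin{equation}\label{eq:model}
\begin{cases}
\dd X_t=f(X_t)\,\dd t+\dd V_t,& X_0=x^\circ\in\R^r,\\
\dd Y_t=h(X_t)\,\dd t+\dd W_t,& Y_0=0\in\R^m,
\end{cases}
\end{equation}
where $x^\circ$ is known and $B=(V,W)$ is a standard Brownian motion in $\R^{r+m}$. We write $g=(f,h)$, and $\nabla g$ is its Jacobian matrix. Let $\mathcal Y_t=\sigma(Y_s:s\le t)$. The optimal filter and the optimal estimate are
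\[
\pi_t=\operatorname{Law}(X_t\mid\mathcal Y_t),\qquad \bar X_t=\E[X_t\mid\mathcal Y_t].
\]
Other gains and noise levels are reduced to \eqref{eq:model} in Section~\ref{sec:gain}.

\subsection{The Yau--Yau Recursion on a Window}
Fix a time step $\delta$ with $1/\delta\in\mathbb N$ and an integer window length $T\ge1$. For an output time $t\in\{\delta,2\delta,\dots\}$, put
\[
t_0=\max(0,t-T),\quad K=(t-t_0)/\delta,\quad t_k=t_0+k\delta,\quad \Delta y_k=Y_{t_{k+1}}-Y_{t_k}.
\]
A \emph{path} is a sequence $z=(z_0,\dots,z_K)$ in $\R^r$, and $\dot z_k=(z_{k+1}-z_k)/\delta$. Its energy is
\begin{equation}\label{eq:U}
U(z)=\frac\delta2\sum_{k<K}|\dot z_k-f(z_k)|^2-\sum_{k<K}\Bigl(h(z_k)^\top\Delta y_k-\frac\delta2|h(z_k)|^2\Bigr).
\end{equation}
Up to a constant, $e^{-U}$ is a product of Euler transition kernels and of the correction factors used in \cite{YN}. For fixed $z_0$, its marginal in $z_K$ is therefore the output of a Yau--Yau recursion restarted at $z_0$.

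Define $(\D z)_k=\dot z_k+z_k$ for $k<K$. For $u\in(\R^r)^K$, let $\D^{-1}u$ be the path $v$ with $v_0=0$ and $\D v=u$; thus $v_{k+1}=(1-\delta)v_k+\delta u_k$. The preconditioned gradient of the energy is
\[
G_k(z)=\sum_{j=k+1}^{K}(1-\delta)^{j-k-1}\frac{\partial U}{\partial z_j}(z),\qquad k<K.
\]
It is computed in one backward sweep, and it represents the directional derivative:
\begin{equation}\label{eq:G}
U'(z)[v]=\delta\sum_{k<K}G_k(z)\cdot(\D v)_k\qquad\text{whenever }v_0=0 .
\end{equation}

\subsection{Procedure for the Restarted Algorithm}
Let $n\ge1$ be the number of samples, and let $J=T/\delta^2$.
\begin{enumerate}
\item \textbf{Offline stage.} Draw independent vectors $\xi^{i,j}_k\sim\mathcal N(0,I_r)$ for $1\le i\le n$, $0\le j<J$ and $0\le k<T/\delta$, independently of $(X,Y)$. This one array is reused at every output time. Set $\widehat X_0=x^\circ$.
\item \textbf{Restart.} At time $t$, let $z^{1,0},\dots,z^{n,0}$ be the constant path with value $\widehat X_{t_0}$.
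\item \textbf{Online stage.} For each $i$ and $j=0,\dots,J-1$, set
\begin{equation}\label{eq:update}
z^{i,j+1}=z^{i,j}+\D^{-1}\Bigl(-\delta^2G(z^{i,j})+\sqrt{2\delta}\,(\xi^{i,j}_k)_{k<K}\Bigr).
\end{equation}
\item \textbf{Estimation.} Output the samples $z_K^{i,J}$ and the estimate $\widehat X_t=\frac1n\sum_iz_K^{i,J}$.
\end{enumerate}
Let $\widehat\pi_t=\operatorname{Law}(z_K^{1,J}\mid\mathcal Y_t)$, the law of one sample over the offline randomness. A \emph{model evaluation} is the computation of $g(x)$ and of one product $\nabla g(x)^\top\rho$. Each output takes at most $nT^2\delta^{-3}$ model evaluations, with $O(r+m)$ further arithmetic operations for each.

\section{Convergence Analysis}

Throughout, $\ell=\log(1/\delta)$, and $W_2$ is the quadratic Wasserstein distance on $\R^r$.

\begin{theorem}[Dimension-free global error]\label{thm:main}
For every $\Lambda\ge1$ there are $c,C>0$, depending only on $\Lambda$, with the following property. Suppose that Assumptions~\ref{as:reg} and~\ref{as:det} below hold, and that
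\begin{equation}\label{eq:small}
\delta\le c,\qquad \delta M\le1,\qquad \beta^2\ell^3\le c,\qquad T\ge C\ell .
\end{equation}
Then, for all $r$, all $n$ and every output time $t$,
\begin{equation}\label{eq:main}
\frac1r\,\E\,W_2^2(\widehat\pi_t,\pi_t)\le C\delta,\qquad
\frac1r\,\E|\widehat X_t-\bar X_t|^2\le C\Bigl(\delta+\frac1n\Bigr).
\end{equation}
Moreover, $cr\le\E|X_t-\bar X_t|^2\le Cr$ at every output time $t\ge1$.
\end{theorem}

The proof is given in Appendix~\ref{app:main}. To state the assumptions, let $P_sg(x)=\E\,g(x+\sqrt sZ)$ with $Z\sim\mathcal N(0,I_r)$. All Lipschitz constants refer to Euclidean norms.

\begin{definition}[Multi-scale smoothness]
A $C^1$ map $g:\R^r\to\R^p$ belongs to $\mathcal S(\Lambda,\beta)$ if there are at most countably many $L_i$-Lipschitz maps $g_i$ and scales $s_i>0$ such that
\[
\nabla g=\sum_i\nabla P_{s_i}g_i,\qquad \sum_iL_i\le\Lambda,\qquad \sum_iL_is_i^{-1/2}\le\beta .
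\]
\end{definition}

\begin{assumption}[Regularity conditions]\label{as:reg}
We have $g=(f,h)\in\mathcal S(\Lambda,\beta)$, $m\le\Lambda r$, and $\sup_{t\ge0}\E|f(X_t)|^2\le Mr$.
\end{assumption}

\begin{assumption}[Detectability condition]\label{as:det}
There is a symmetric matrix $Q$ with $\Lambda^{-1}I\preceq Q\preceq\Lambda I$ such that, for all $x,z,q\in\R^r$ and $d=z-x$,
\begin{multline}\label{eq:det}
\bigl(q-f(z)+f(x)\bigr)\cdot\bigl(q-\nabla f(z)d\bigr)+\bigl(h(z)-h(x)\bigr)\cdot\nabla h(z)d\\
\ge2\,Qd\cdot q+\Lambda^{-1}\bigl(|q|^2+|d|^2\bigr).
\end{multline}
\end{assumption}

The parameter $\beta$ measures curvature. The class $\mathcal S(\Lambda,\beta)$ is rotation invariant and contains $P_{\Lambda^2/\beta^2}g_0$ for \emph{every} $\Lambda$-Lipschitz map $g_0$. It therefore imposes no sparsity. The next lemma, proved in Appendix~\ref{app:class}, gives a direct test for membership.

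\begin{lemma}\label{lem:class}
(a) If $g\in\mathcal S(\Lambda,\beta)$, then $\|\nabla g\|_\op\le\Lambda$ and $\|\nabla g(z)-\nabla g(x)\|_\HS\le\beta|z-x|$, in the operator and Hilbert--Schmidt norms.

(b) If $g\in C^3$ is $L$-Lipschitz and its componentwise Laplacian is $L'$-Lipschitz, where $L,L'>0$, then $g\in\mathcal S(2L,3\sqrt{LL'})$.
\end{lemma}

\begin{remark}[Partial observations]\label{rem:partial}
For $f(x)=Ax$ and $h(x)=Hx$, the left side of \eqref{eq:det} minus $2Qd\cdot q$ equals
\[
|q-(A+Q)d|^2+d^\top\bigl(H^\top H-QA-A^\top Q-Q^2\bigr)d .
\]
Thus \eqref{eq:det} is a nonlinear form of the strict filtering Riccati inequality, which has a positive definite solution exactly when $(A,H)$ is detectable. It persists, with a larger $\Lambda$, under perturbations of $g$ with small Lipschitz constant.
\end{remark}

\begin{remark}[Reweighting a restarted cloud is not enough]
Suppose that a filter reweights translates of fixed points $x_1,\dots,x_n\in[-R,R]^r$, as in \cite{YN}, and uses $N$ restart segments on $[0,1]$. Then $\widehat X_1-x^\circ$ is a sum of $N$ points of the convex hull of the $x_i$. Take $f=0$ and any $h$. The Gaussian maximal inequality gives
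\[
\E|\widehat X_1-X_1|^2\ge r-2N\,\E\max_i\,x_i\cdot V_1\ge r-2NR\sqrt{2r\log n}.
\]
For bounded $N$ and $R$, exponentially many points are thus needed to improve by a fixed fraction on the estimate $x^\circ$, which ignores the data.
\end{remark}

\section{Multi-Scale Estimate of the Noise Term}

The assumptions do not make $U$ convex. Take $f=0$, $x^\circ=0$, $K\ge2$, and let $h$ apply one smooth nonlinear function to each coordinate. The Hessian of $U$ contains the terms $-h''(z_k)\Delta y_k$, and the increments $\Delta y_k$ are unbounded. Each coordinate is therefore nonconvex with positive probability, independently of the others. So $U$ is nonconvex with probability tending to one as $r\to\infty$.

In general, the obstruction is the pairing of the noise with a difference of Jacobians. The noise has length of order $\sqrt r$, and the point at which the Jacobian is evaluated depends on it. The Cauchy--Schwarz inequality loses a power of $r$, and the It\^o isometry does not apply. The next theorem recovers the bound of the isometry up to a logarithmic factor and a small defect.

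\begin{theorem}[Anticipating displacements]\label{thm:noise}
Let $g\in\mathcal S(\Lambda,\beta)$ map $\R^r$ to $\R^p$. Let $B$ be a $p$-dimensional Brownian motion for a filtration $(\mathcal F_s)$ on $(\Omega,\mathcal F,\mathbb P)$. Let $\delta\le1/e$, $N\delta\le1$, $t_k=t_0+k\delta$ and $\Delta B_k=B_{t_{k+1}}-B_{t_k}$. Let $x_k$ be $\mathcal F_{t_k}$-measurable, and let $d_0,\dots,d_N$ be arbitrary random vectors in $\R^r$. Put $[d]^2=|d_0|^2+\delta\sum_{k<N}|\dot d_k|^2$. Then, with an absolute constant $C$,
\[
\E\Bigl|\sum_{k<N}\bigl(\nabla g(x_k+d_k)-\nabla g(x_k)\bigr)^\top\Delta B_k\Bigr|^2
\le C\beta^2\ell^3\,\E[d]^2+C\Lambda^2(r+p)\delta .
\]
\end{theorem}

The proof is deferred to Appendix~\ref{app:noise}. Its idea is as follows. The part of the Jacobian difference with singular values of order $2^{-j/2}$ can be reconstructed from about $2^j$ noisy copies of $d$. These copies carry information of order $2^j[d]^2$ about $B$. The price of anticipation is the squared operator norm times the information, so every scale costs about the same.

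\section{Error Analysis on One Window}

Fix an output time $t$, and let $\mathbf X=(X_{t_k})_{k\le K}$ be the true path. The restart error will be damped by the weights $w_k=e^{-\alpha(K-k)\delta}$, where $\alpha\in(0,\frac12]$ depends only on $\Lambda$ and is chosen in Appendix~\ref{app:mono}. Write
\[
\langle u,u'\rangle_w=\delta\sum_{k<K}w_k\,u_k\cdot u_k',\qquad \|u\|_w^2=\langle u,u\rangle_w .
\]
Both theorems of this section hold under Assumptions~\ref{as:reg} and~\ref{as:det} and the first three conditions in \eqref{eq:small}. Their constants depend only on $\Lambda$.

\begin{theorem}[Monotonicity about the true trajectory]\label{thm:mono}
Let $x$ be a random path whose joint law with the observations is that of $\mathbf X$. Let $z$ be any square-integrable random path on the same space, with $z_0=x_0$ if $t_0=0$. Put
\[
e=\D(z-x),\qquad F=G(z)-G(x),\qquad \mathcal E=r\delta+w_0\,\E|z_0-x_0|^2 .
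\]
Then
\[
\E\langle F,e\rangle_w\ge c\,\E\|e\|_w^2-C\mathcal E,\qquad \E\|F\|_w^2\le C\,\E\|e\|_w^2+C\mathcal E .
\]
\end{theorem}

The proof is in Appendix~\ref{app:mono}. Only one of the two paths must be typical. This suffices, because the algorithm can be compared with a process that is distributed as the truth at every iteration.

\begin{theorem}[Stationary reference process]\label{thm:ref}
Let $\Theta=(X_{t_0},(Y_s)_{s\le t})$ and $\eta=\delta^2$. On some probability space there are a copy of $\Theta$, random paths $(x^\sigma)_{0\le\sigma\le T}$, and a standard Brownian motion $b$ in $(\R^r)^K$ independent of $\Theta$, with the following properties. For each $\sigma$, the pair $(x^\sigma,\Theta)$ has the law of $(\mathbf X,\Theta)$. For $\sigma\le T-\eta$,
\[
\D x^{\sigma+\eta}=\D x^\sigma-\eta\bigl(G(x^\sigma)+R^\sigma\bigr)+\sqrt{2/\delta}\,(b_{\sigma+\eta}-b_\sigma),
\qquad \E\|R^\sigma\|_w^2\le Cr\delta .
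\]
\end{theorem}

The proof is in Appendix~\ref{app:ref}. The reference process samples the posterior of the continuous-time model, so no separate convergence theorem for a discretized filter is needed.

\section{Nonlinear Filtering with Gain and Noise Coefficients}\label{sec:gain}

The curvature becomes small when the problem is viewed on the scale of its posterior. The two resulting corollaries are proved in Appendix~\ref{app:cor}.

\begin{corollary}[Strong sensors]\label{cor:gain}
Replace the observation in \eqref{eq:model} by $\dd Y_t=\gamma h(X_t)\,\dd t+\dd W_t$. Let $L\ge1$. Suppose that $f,h\in C^3$ and their Laplacians are $L$-Lipschitz, that $m\le Lr$, that $\sup_t\E|f(X_t)|^2\le Lr$, and that
\begin{equation}\label{eq:sensor}
\bigl(h(z)-h(x)\bigr)\cdot\nabla h(z)(z-x)\ge|z-x|^2\qquad\text{for all }x,z .
\end{equation}
There is $C=C(L)$ such that, if $0<\varepsilon\le\frac12$ and $\gamma\ge C\log^3(1/\varepsilon)$, the rescaled algorithm achieves
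\[
\E\,W_2^2(\widehat\pi_t,\pi_t)+\E|\widehat X_t-\bar X_t|^2\le\varepsilon^2\,r/\gamma
\]
at every output time, with at most $C\varepsilon^{-8}\log^2(1/\varepsilon)$ model evaluations per output. At output times $t\ge1/\gamma$, the optimal error $\E|X_t-\bar X_t|^2$ lies between $r/(C\gamma)$ and $Cr/\gamma$. If $h$ is linear, $\gamma\ge C\log(1/\varepsilon)$ suffices.
\end{corollary}

Condition \eqref{eq:sensor} holds for coordinatewise sensors with derivative at least one, and for $h(x)=Hx$ with $H^\top H\succeq I$. The drift need not be contractive. For example, the corollary covers $f(x)=-x+A_1\tanh(A_2x)$ with $|x^\circ|^2=O(r)$ and arbitrary dense matrices of bounded operator norm. Replacing $\varepsilon$ by $\varepsilon/\sqrt r$ shows that a gain of order $\log^3(r/\varepsilon)$ gives \emph{unnormalized} accuracy $\varepsilon$ with polynomially many evaluations.

\begin{corollary}[Small noise]\label{cor:noise}
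Multiply both noises in \eqref{eq:model} by $\nu\in(0,1]$. Suppose that this system satisfies Assumptions~\ref{as:reg} and~\ref{as:det} with $\beta=M=\Lambda$. There are $c,C>0$, depending only on $\Lambda$, such that if $0<\varepsilon\le\min(\nu,\frac12)$ and $\nu^2\log^3(1/\varepsilon)\le c$, the rescaled algorithm achieves
\[
\E\,W_2^2(\widehat\pi_t,\pi_t)+\E|\widehat X_t-\bar X_t|^2\le\varepsilon^2\nu^2r
\]
at every output time, with at most $C\varepsilon^{-8}\log^2(1/\varepsilon)$ model evaluations per output.
\end{corollary}

In particular, the accuracy can exceed every power of $\nu$ as $\nu\to0$, uniformly in $r$ and $t$. By Remark~\ref{rem:partial}, this includes partially observed systems.

\section{Conclusions}

Under the regularity, detectability and curvature conditions of Theorem~\ref{thm:main}, the optimal filter can be approximated per coordinate, uniformly in time, with a number of model evaluations independent of the dimension. For smooth Lipschitz drifts with bounded second moments per coordinate, a sufficiently strong monotone sensor enforces these conditions.

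The result has limits. For fixed curvature $\beta$, the guaranteed error stops at $C\exp(-c\beta^{-2/3})$, and we do not know whether this floor can be removed at a cost polynomial in $r$. The errors are averaged over coordinates and observations. The exponents are not optimized, and the constants are not computed. The test problem of \cite{YN} motivated the regime, but its coefficients meet our global hypotheses only after modification outside a bounded box, and we make no numerical claim about it.

\appendix
\section{Proof of Theorems}

\subsection*{Notation for Norms}
Constants $c,C$ depend only on $\Lambda$ and may change from line to line. In this subsection and in Appendix~\ref{app:noise} they are absolute. For $\omega\in\{w,1/w\}$, define $\|\cdot\|_\omega$ like $\|\cdot\|_w$, and put $\mathsf N_\omega(d)^2=\|d\|_\omega^2+\|\dot d\|_\omega^2$. Clearly $\|\D d\|_\omega^2\le2\mathsf N_\omega(d)^2$. Conversely,
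\begin{equation}\label{eq:hardy}
|d_K|^2+\mathsf N_\omega(d)^2\le C\bigl(\omega_0|d_0|^2+\|\D d\|_\omega^2\bigr).
\end{equation}
Indeed, $d_{k+1}=(1-\delta)d_k+\delta(\D d)_k$. Convexity and $\omega_{k+1}\le e^{\delta/2}\omega_k$ give
\[
\omega_{k+1}|d_{k+1}|^2\le(1-\delta/2)\,\omega_k|d_k|^2+2\delta\omega_k|(\D d)_k|^2 .
\]
Sum over $k$, and use $\omega_K=1$ and $\dot d=\D d-d$.

For a linear functional $\Phi$ on paths, put
\[
\|\Phi\|_*=\sup\{\Phi(v):v_0=0,\ \|\D v\|_{1/w}\le1\}.
\]
If $\Phi(v)=\delta\sum_kF_k\cdot(\D v)_k$ whenever $v_0=0$, then $\|\Phi\|_*=\|F\|_w$. By \eqref{eq:hardy}, the paths in this supremum satisfy $\mathsf N_{1/w}(v)\le C$.

Split $\{0,\dots,K-1\}$ into \emph{blocks} $I$ of $1/\delta$ consecutive indices, starting from the right. Only the leftmost block can be shorter, and only when $t_0=0$. For an interval $I'$ with first index $j$, put $[d]_{I'}^2=|d_j|^2+\delta\sum_{k\in I'}|\dot d_k|^2$. If $d_0=0$ whenever $t_0=0$, then
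\begin{equation}\label{eq:block}
[d]_{I'}^2\le3\delta\sum_{k\in I}\bigl(|d_k|^2+|\dot d_k|^2\bigr)\qquad\text{for every interval }I'\subset I .
\end{equation}
This follows from $\max_I|d_k|^2\le2\min_I|d_k|^2+2\delta\sum_I|\dot d_k|^2$.

Finally, put $w_I=\max_{k\in I}w_k$. Then $w_I\le2w_k$ for $k\in I$, and $\sum_Iw_I\le C/\alpha$. For random vectors $a_k$ and $\Phi(v)=\sum_{k<K}a_k\cdot v_k$,
\begin{equation}\label{eq:dual}
\E\|\Phi\|_*^2\le C\sum_Iw_I\max_{I'\subset I}\E\Bigl|\sum_{k\in I'}a_k\Bigr|^2,
\end{equation}
where the maximum is over intervals. To see this, let $j$ be the first index of $I$, and let $\Sigma_k=\sum_{i\in I,\,i\ge k}a_i$. Summation by parts gives
\[
\sum_{k\in I}a_k\cdot v_k=\Sigma_j\cdot v_j+\delta\sum_{k\in I}\Sigma_{k+1}\cdot\dot v_k
\le\Bigl(|\Sigma_j|^2+\delta\sum_{k\in I}|\Sigma_{k+1}|^2\Bigr)^{1/2}[v]_I .
\]
By \eqref{eq:block}, $\sum_Iw_I^{-1}[v]_I^2\le3\mathsf N_{1/w}(v)^2$. The Cauchy--Schwarz inequality over the blocks proves \eqref{eq:dual}.

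\subsection{Proof of Lemma~\ref{lem:class}}\label{app:class}
\begin{proof}
(a) The operator bound is immediate. Gaussian integration by parts gives
\[
\nabla P_sg_i(z)-\nabla P_sg_i(x)=s^{-1/2}\,\E\bigl[\bigl(g_i(z+\sqrt sZ)-g_i(x+\sqrt sZ)\bigr)Z^\top\bigr].
\]
By Bessel's inequality in each row, the Hilbert--Schmidt norm is at most $L_is^{-1/2}|z-x|$. Take $s=s_i$ and sum over $i$.

(b) Put $s_i=2^{-i}L/L'$, $g_0=g$, and $g_i=g-P_{s_i}g$ for $i\ge1$. Since $s_{i-1}=2s_i$, we have $\sum_{i\le j}P_{s_i}g_i=P_{s_j}g$, whose Jacobian converges to $\nabla g$. The heat equation gives $g_i=-\frac12\int_0^{s_i}P_s\Delta g\,\dd s$ for $i\ge1$, so we may take $L_i=L's_i/2$. Summing the two geometric series gives the claim.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:noise}}\label{app:noise}
\begin{proof}
We may assume $\E[d]^2<\infty$. Put $M_k=\nabla g(x_k+d_k)-\nabla g(x_k)$. By linearity in $g$ and Minkowski's inequality, it suffices to take $g=P_sg_0$, where $g_0$ is $L$-Lipschitz, and to prove
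\begin{equation}\label{eq:piece}
\Bigl\|\sum_{k<N}M_k^\top\Delta B_k\Bigr\|_{L^2}\le CL\Bigl(\ell^{3/2}\sqrt{\E[d]^2/s}+\sqrt{(r+p)\delta}\Bigr).
\end{equation}
By Lemma~\ref{lem:class}(a), $\|M_k\|_\HS^2\le2L^2[d]^2/s$.

\medskip\noindent\textbf{Step 1: An entropy inequality.}
Let $\zeta$ be a finite-dimensional random vector on an extension of $\Omega$, with conditional law $\mu_\omega$ given $\mathcal F$. Let $\mu$ be a fixed law. Let $A_k(\omega,\zeta)$ be $p\times r$ matrices that are measurable for the product of $\mathcal F_{t_k}$ and the Borel field, with $\|A_k\|_\op\le\lambda$ everywhere. We claim that
\begin{equation}\label{eq:entropy}
\E\Bigl|\sum_kA_k^\top\Delta B_k\Bigr|^2\le2\delta\sum_k\E\|A_k\|_\HS^2+4\lambda^2\,\E\,\mathrm{KL}(\mu_\omega\|\mu),
\end{equation}
where $\mathrm{KL}$ is relative entropy.

First freeze the value of $\zeta$, and shift time so that $t_0=0$. Extend $A$ to a step process that vanishes after time $N\delta$. Put
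\[
S_\tau=\int_0^\tau A^\top\dd B,\qquad \theta_\tau=\frac1{2\lambda^2(1+\tau)},\qquad
\Psi_\tau=\theta_\tau|S_\tau|^2-\int_0^\tau\theta_u\|A_u\|_\HS^2\,\dd u .
\]
It\^o's formula gives $\dd\Psi=\theta'|S|^2\dd\tau+2\theta\,(AS)\cdot\dd B$. Since $\theta'+2\lambda^2\theta^2=0$, the process $e^\Psi$ is a positive local supermartingale. Hence $\E\,e^{\Xi(\cdot,\zeta)}\le1$ for each frozen $\zeta$, where
\[
\Xi=\frac{|S_1|^2}{4\lambda^2}-\frac{\delta}{2\lambda^2}\sum_k\|A_k\|_\HS^2\le\Psi_1 .
\]
The function $\Xi$ is bounded below, and $\iint e^{\Xi}\,\dd\mathbb P\,\dd\mu\le1$. Apply the Donsker--Varadhan inequality to the measures $\mathbb P(\dd\omega)\mu_\omega(\dd\zeta)$ and $\mathbb P\otimes\mu$. It gives $\E\,\Xi\le\E\,\mathrm{KL}(\mu_\omega\|\mu)$, which is \eqref{eq:entropy}.

\medskip\noindent\textbf{Step 2: Noisy copies of the displacement.}
Let $Z'$ and $Z''_k$ be standard Gaussian vectors in $\R^r$, and let $\widetilde B$ be a Brownian motion in $\R^r$, all independent of each other and of $\mathcal F$. Put
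\[
Z_k=2^{-1/2}\bigl(Z'+\widetilde B_{k\delta}+\sqrt{1-k\delta}\,Z''_k\bigr),\qquad 0\le k\le N .
\]
Each $Z_k$ is standard Gaussian. Take independent copies $Z^1,Z^2,\dots$ of this sequence, and set $\zeta^i=d+\sqrt sZ^i$.

Shifting the Gaussian walk $\sqrt{s/2}\,(Z'+\widetilde B_{k\delta})$ by a fixed sequence $d$ costs relative entropy $[d]^2/s$. Adding independent noise cannot increase this. So, given $\mathcal F$, the law of $(\zeta^i)_{i\le\kappa}$ has relative entropy at most $\kappa[d]^2/s$ with respect to the law of $(\sqrt sZ^i)_{i\le\kappa}$.

Let $\Gamma$ be a Borel version of $\nabla g_0$ with $\|\Gamma\|_\op\le L$ everywhere. Define
\[
\widehat M_k^i=\Gamma(x_k+\zeta_k^i)-\nabla g(x_k),\qquad \overline M^j_k=2^{-j}\sum_{i=1}^{2^j}\widehat M_k^i .
\]
These matrices are functions of $x_k$ and the $\zeta^i$ alone. We suppress the index $k$. Given $\mathcal F$, the $\widehat M^i$ are independent and identically distributed with mean $M$. Both $\widehat M^i$ and $\widehat M^i-M$ have operator norm at most $2L$.

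\medskip\noindent\textbf{Step 3: Separation of scales.}
Let $\cl_\lambda(A)$ be the matrix obtained by replacing each singular value $\sigma_i$ of $A$ by $\min(\sigma_i,\lambda)$. This odd map is the Hilbert--Schmidt projection onto $\{\|\cdot\|_\op\le\lambda\}$. The distance $\dist_\lambda(A)=\|A-\cl_\lambda(A)\|_\HS$ is therefore $1$-Lipschitz in $A$. Put $\lambda_j=L\sqrt{8\ell}\,2^{-j/2}$ and
\[
A^j=\cl_{\lambda_j}\bigl(\overline M^j\bigr)-\cl_{\lambda_{j+1}}\bigl(\overline M^{j+1}\bigr)+\cl_{\lambda_j}\bigl(\overline M^{j+1}-\overline M^j\bigr).
\]
Then $\|A^j\|_\op\le3\lambda_j$, and $A^j$ uses only the first $2^{j+1}$ copies.

Exchanging the two halves of these copies changes the sign of $\overline M^{j+1}-\overline M^j$. So the third term of $A^j$ has conditional mean zero. Also $\cl_{\lambda_0}(\overline M^0)=\overline M^0$, since $\lambda_0\ge2L$. With $j_*=\lceil5\ell\rceil$, telescoping gives
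\begin{equation}\label{eq:telescope}
M=\sum_{j=0}^{j_*-1}\E[A^j\mid\mathcal F]+\E\bigl[\cl_{\lambda_{j_*}}\bigl(\overline M^{j_*}\bigr)\bigm|\mathcal F\bigr].
\end{equation}

Without clipping, the three terms of $A^j$ would add up to zero. Consequently
\begin{multline}\label{eq:AHS}
\|A^j\|_\HS\le2\|M\|_\HS+\dist_{\lambda_j}\bigl(\overline M^j-M\bigr)\\
+\dist_{\lambda_{j+1}}\bigl(\overline M^{j+1}-M\bigr)+\dist_{\lambda_j}\bigl(\overline M^{j+1}-\overline M^j\bigr).
\end{multline}
Each of the last three terms has the form $\dist_\lambda(H)$, where
\[
H=\frac1\kappa\sum_{i\le\kappa}\pm(\widehat M^i-M),\qquad \kappa\ge2^j,\qquad \kappa\lambda^2\ge8L^2\ell ,
\]
with deterministic signs.

Work conditionally on $\mathcal F$, and let $\mathcal H=\bigl(\begin{smallmatrix}0&H\\H^\top&0\end{smallmatrix}\bigr)=\sum_i\mathcal H_i$ be the corresponding sum of symmetric matrices. The $\mathcal H_i$ are independent and centered, with norm at most $2L/\kappa$. Convexity of the exponential gives $\E e^{\theta\mathcal H_i}\preceq\cosh(2L\theta/\kappa)I$. Repeated use of the Golden--Thompson inequality, as in \cite{AW}, then gives $\E\operatorname{tr}e^{\theta\mathcal H}\le(r+p)e^{2L^2\theta^2/\kappa}$. Optimizing over $\theta>0$, the expected number of singular values of $H$ above $u$ is at most $(r+p)e^{-\kappa u^2/(8L^2)}$. Therefore
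\[
\E\dist_\lambda(H)^2\le(r+p)\int_\lambda^\infty2u\,e^{-\kappa u^2/(8L^2)}\,\dd u\le8L^2(r+p)2^{-j}\delta .
\]
By \eqref{eq:AHS},
\begin{equation}\label{eq:AHS2}
\E\|A^j\|_\HS^2\le CL^2\bigl(\E[d]^2/s+2^{-j}(r+p)\delta\bigr).
\end{equation}

\medskip\noindent\textbf{Step 4: Summation.}
Apply \eqref{eq:entropy} to the matrices $A_k^j$, with $\lambda=3\lambda_j$ and $\zeta=(\zeta^i)_{i\le2^{j+1}}$. By Step 2, the entropy term is at most $36\lambda_j^22^{j+1}\E[d]^2/s=576L^2\ell\,\E[d]^2/s$. Together with \eqref{eq:AHS2}, this gives
\[
\Bigl\|\sum_k(A_k^j)^\top\Delta B_k\Bigr\|_{L^2}\le CL\Bigl(\sqrt{\ell\,\E[d]^2/s}+2^{-j/2}\sqrt{(r+p)\delta}\Bigr).
\]
The increments $\Delta B_k$ are $\mathcal F$-measurable. By Jensen's inequality, the same bound holds with $\E[A_k^j\mid\mathcal F]$ in place of $A_k^j$. The last term of \eqref{eq:telescope} has operator norm at most $\lambda_{j_*}\le CL\delta$, so it contributes at most $CL\delta\cdot N\sqrt{p\delta}\le CL\sqrt{p\delta}$. Summing over the $j_*\le6\ell$ scales proves \eqref{eq:piece}.
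\end{proof}

\subsection{Proof of Theorem~\ref{thm:mono}}\label{app:mono}
\begin{proof}
The statement depends only on the joint law of $(x,z,\Delta y)$. Sampling $z$ from its conditional law, we may work on an extension of the space of \eqref{eq:model} and take $x=\mathbf X$. Write $d=z-x$ and $\mathsf N=\mathsf N_w(d)$.

Let $\rho_k(z)=(\dot z_k,\Delta y_k/\delta)-g(z_k)$. Up to a term independent of $z$, the energy is $\frac\delta2\sum_k|\rho_k(z)|^2$. Thus
\begin{equation}\label{eq:Uprime}
U'(z)[v]=\delta\sum_k\rho_k(z)\cdot\bigl((\dot v_k,0)-\nabla g(z_k)v_k\bigr).
\end{equation}
Since $\delta M\le1$, we have $\E|X_s-X_{t_k}|^2\le4r\delta$ for $s\in[t_k,t_{k+1}]$. Therefore
\begin{equation}\label{eq:rho}
\delta\rho_k(\mathbf X)=\Delta B_k+\delta\chi_k,\qquad
\chi_k=\frac1\delta\int_{t_k}^{t_{k+1}}\bigl(g(X_s)-g(X_{t_k})\bigr)\dd s,\qquad \E|\chi_k|^2\le Cr\delta .
\end{equation}
With $M_k=\nabla g(z_k)-\nabla g(x_k)$, we obtain $U'(z)-U'(x)=\Phi_0+\Phi_1$, where
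\begin{align*}
\Phi_0(v)&=\delta\sum_k\bigl((\dot d_k,0)-g(z_k)+g(x_k)\bigr)\cdot\bigl((\dot v_k,0)-\nabla g(z_k)v_k\bigr),\\
\Phi_1(v)&=-\sum_k(\Delta B_k+\delta\chi_k)\cdot M_kv_k .
\end{align*}
Take $v=\D^{-1}(we)$. By \eqref{eq:G}, $\langle F,e\rangle_w=\Phi_0(v)+\Phi_1(v)$. Also $\|\D v\|_{1/w}=\|e\|_w\le\sqrt2\,\mathsf N$.

\medskip\noindent\textbf{The deterministic part.}
Clearly $\|\Phi_0\|_*\le C\mathsf N$. Write $v_k=w_kd_k+\psi_k$. A direct calculation gives
\[
\dot v_k=w_k\dot d_k-\psi_k,\qquad \psi_0=-w_0d_0,\qquad (\D\psi)_k=-\dot w_kd_{k+1}.
\]
We have $0\le\dot w_k\le2\alpha w_k$ and $|d_{k+1}|\le|d_k|+|\dot d_k|$. So \eqref{eq:hardy} gives $\|\psi\|_{1/w}\le C(\sqrt{w_0}|d_0|+\alpha\mathsf N)$. Applying \eqref{eq:det} with $q=\dot d_k$ yields
\[
\Phi_0(v)\ge\Lambda^{-1}\mathsf N^2+2\delta\sum_kw_k\,Qd_k\cdot\dot d_k-C\mathsf N\|\psi\|_{1/w}.
\]
Write $|a|_Q^2=Qa\cdot a$. Since $2\delta\,Qd_k\cdot\dot d_k=|d_{k+1}|_Q^2-|d_k|_Q^2-\delta^2|\dot d_k|_Q^2$, the middle term equals
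\[
|d_K|_Q^2-w_0|d_0|_Q^2-\delta\sum_k\dot w_k|d_{k+1}|_Q^2-\delta^2\sum_kw_k|\dot d_k|_Q^2 .
\]
Hence
\[
\Phi_0(v)\ge(\Lambda^{-1}-C\alpha-C\delta)\mathsf N^2-C\sqrt{w_0}|d_0|\,\mathsf N-\Lambda w_0|d_0|^2,
\]
with $C$ independent of $\alpha$. We now fix $\alpha=\alpha(\Lambda)$ small enough. For small $\delta$, Young's inequality gives
\begin{equation}\label{eq:Phi0}
\Phi_0(v)\ge(2\Lambda)^{-1}\mathsf N^2-Cw_0|d_0|^2 .
\end{equation}

\medskip\noindent\textbf{The noise part.}
Apply \eqref{eq:dual} with $a_k=M_k^\top\Delta B_k$. Bound the sum over each interval $I'$ by Theorem~\ref{thm:noise}, with $p=r+m\le Cr$, and then use \eqref{eq:block}. The terms with $\chi_k$ are bounded by \eqref{eq:rho} and $\|M_k\|_\op\le2\Lambda$. The result is
\begin{equation}\label{eq:Phi1}
\E\|\Phi_1\|_*^2\le C\beta^2\ell^3\,\E\mathsf N^2+Cr\delta .
\end{equation}
Now $|\Phi_1(v)|\le\sqrt2\,\mathsf N\|\Phi_1\|_*\le(4\Lambda)^{-1}\mathsf N^2+C\|\Phi_1\|_*^2$. When $\beta^2\ell^3$ is small, \eqref{eq:Phi0} and \eqref{eq:Phi1} give the first assertion. The second follows from $\|F\|_w=\|\Phi_0+\Phi_1\|_*$, together with \eqref{eq:Phi1} and \eqref{eq:hardy}.
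\end{proof}

\subsection{Proof of Theorem~\ref{thm:ref}}\label{app:ref}
We use the stationary case of the superposition principle \cite[Theorem~2.5]{Trevisan}. Let $\mathcal L$ be a possibly degenerate diffusion generator on a Euclidean space, with Borel coefficients that are integrable for a probability measure $\mu$. Suppose that $\int\mathcal L\varphi\,\dd\mu=0$ for all $\varphi\in C_c^2$. Then, on any finite time interval, the martingale problem for $\mathcal L$ has a continuous solution all of whose one-time marginals are $\mu$.

\begin{proof}
\textbf{Step 1: Integration by parts.}
We follow Bismut's use of Girsanov's theorem \cite{Bismut}. Let $v$ be a deterministic path with $v_0=0$. Interpolate it linearly on $[t_0,t]$ and extend it by zero on $[0,t_0]$, obtaining a function $v(s)$. For $\lambda\in\R$, the pair $(X+\lambda v,Y)$ solves \eqref{eq:model} with $B$ replaced by $B+\int k^\lambda_s\,\dd s$, where
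\[
k_s^\lambda=(\lambda v'(s),0)-g(X_s+\lambda v(s))+g(X_s).
\]
This process is adapted and bounded. By Girsanov's theorem and uniqueness for \eqref{eq:model}, the pair $(X+\lambda v,Y)$ has the law of $(X,Y)$ under the density
\[
\mathcal Z^\lambda=\exp\Bigl(-\int_0^tk^\lambda_s\cdot\dd B_s-\frac12\int_0^t|k^\lambda_s|^2\dd s\Bigr).
\]
The shift leaves $\Theta$ unchanged. As $\lambda\to0$, the quotient $k^\lambda/\lambda$ converges boundedly, so $(1-\mathcal Z^\lambda)/\lambda$ converges in $L^2$ to
\[
\mathcal I(v)=\int_{t_0}^t\bigl((v'(s),0)-\nabla g(X_s)v(s)\bigr)\cdot\dd B_s .
\]
Put $u=\D\mathbf X$. Differentiating $\E[\varphi(u+\lambda\D v,\Theta)\mathcal Z^\lambda]=\E\varphi(u,\Theta)$ at $\lambda=0$ gives
\begin{equation}\label{eq:ibp}
\E\bigl[\nabla_u\varphi(u,\Theta)\cdot\D v\bigr]=\E\bigl[\varphi(u,\Theta)\,\mathcal I(v)\bigr].
\end{equation}
This holds whenever $\varphi(u,\Theta)\in L^2$ and $\nabla_u\varphi$ is bounded and continuous in $u$.

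Write $\mathcal I(v)=\delta\sum_k\mathsf I_k\cdot(\D v)_k$, and set $G^*(u,\Theta)=\E[\mathsf I\mid u,\Theta]$. Then \eqref{eq:ibp} reads $\E\nabla_u\varphi=\delta\,\E[\varphi G^*]$.

\medskip\noindent\textbf{Step 2: The exact score is close to $G$.}
By \eqref{eq:Uprime} and \eqref{eq:rho},
\[
U'(\mathbf X)[v]-\mathcal I(v)=\sum_ka_k\cdot v_k+\delta\sum_ka'_k\cdot\dot v_k+\delta\sum_k\chi_k\cdot\bigl((\dot v_k,0)-\nabla g(X_{t_k})v_k\bigr),
\]
where
\[
a_k=\int_{t_k}^{t_{k+1}}\bigl(\nabla g(X_s)-\nabla g(X_{t_k})\bigr)^\top\dd B_s,\qquad
a'_k=\int_{t_k}^{t_{k+1}}\frac{s-t_k}\delta\,\nabla g(X_s)^\top\dd B_s .
\]
The $a_k$ are orthogonal in $L^2$. Lemma~\ref{lem:class}(a) and $\beta\le1$ give $\E|a_k|^2\le Cr\delta^2$ and $\E|a'_k|^2\le Cr\delta$. Use \eqref{eq:dual} for the first sum and the Cauchy--Schwarz inequality for the others. This gives $\E\|G(\mathbf X)-\mathsf I\|_w^2\le Cr\delta$. Since $G(\mathbf X)$ is a function of $(u,\Theta)$, Jensen's inequality yields
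\begin{equation}\label{eq:score}
\E\|G(\mathbf X)-G^*(u,\Theta)\|_w^2\le Cr\delta .
\end{equation}
Equations \eqref{eq:Uprime} and \eqref{eq:rho} also give $\E\|G(\mathbf X)\|_w^2\le Cr/\delta$. Hence $\E\|G^*\|_w^2\le Cr/\delta$.

\medskip\noindent\textbf{Step 3: The process.}
Encode $\Theta$ as a real variable by a Borel isomorphism. By Step 1, the law of $(u,\Theta)$ satisfies the hypotheses of the superposition principle for $\mathcal L=\delta^{-1}\Delta_u-G^*\cdot\nabla_u$. We obtain a process $(u^\sigma,\Theta)$ with this law at every time $\sigma$, whose second coordinate is constant. By L\'evy's characterization,
\[
\dd u^\sigma=-G^*(u^\sigma,\Theta)\,\dd\sigma+\sqrt{2/\delta}\,\dd b_\sigma
\]
for a Brownian motion $b$ independent of $(u^0,\Theta)$. Let $x^\sigma$ be the path that starts at the first component $X_{t_0}$ of $\Theta$ and satisfies $\D x^\sigma=u^\sigma$.

For $\sigma\le\sigma'\le\sigma+\eta$, we have $\E\|u^{\sigma'}-u^\sigma\|_w^2\le C(\eta^2+\eta)r/\delta\le Cr\delta$. The required identity holds with
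\[
R^\sigma=\frac1\eta\int_\sigma^{\sigma+\eta}\Bigl(\bigl[G^*(u^{\sigma'},\Theta)-G(x^{\sigma'})\bigr]+\bigl[G(x^{\sigma'})-G(x^\sigma)\bigr]\Bigr)\dd\sigma' .
\]
The first bracket is controlled by \eqref{eq:score}. The second is controlled by the second inequality of Theorem~\ref{thm:mono}, applied to two paths with the same starting point. Thus $\E\|R^\sigma\|_w^2\le Cr\delta$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}
\begin{proof}
\textbf{Step 1: Size of the optimal error.}
Consider the $(\mathcal Y_t)$-adapted observer
\[
\dd\check X=f(\check X)\,\dd t+\tfrac12Q^{-1}\nabla h(\check X)^\top\bigl(\dd Y-h(\check X)\,\dd t\bigr),\qquad \check X_0=x^\circ .
\]
Its coefficients are locally Lipschitz with linear growth. It\^o's formula and \eqref{eq:det} with $q=f(\check X)-f(X)$ give
\[
\frac{\dd}{\dd t}\,\E|\check X_t-X_t|_Q^2\le-\Lambda^{-2}\,\E|\check X_t-X_t|_Q^2+Cr .
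\]
Hence $\E|X_t-\bar X_t|^2\le\E|X_t-\check X_t|^2\le C_0r$ for all $t$, where $C_0=C_0(\Lambda)$.

For the lower bound, let $t\ge1$. Take $v$ to vanish up to time $t-1$ and then to increase linearly to the $i$th unit vector. Apply \eqref{eq:ibp} with $\varphi$ equal to the $i$th coordinate of $X_t-\bar X_t$. This gives
\[
1=\E\bigl[(X_t-\bar X_t)_i\,\mathcal I(v)\bigr]\le(1+\Lambda)\,\|(X_t-\bar X_t)_i\|_{L^2}.
\]
Thus $\E|X_t-\bar X_t|^2\ge r/(1+\Lambda)^2$.

\medskip\noindent\textbf{Step 2: Coupling on one window.}
Fix $t$, and put $E_0=\E|\widehat X_{t_0}-X_{t_0}|^2$. This is zero when $t_0=0$. Take $n$ copies $(x^{i,\sigma},b^i)$ of the process of Theorem~\ref{thm:ref}, conditionally independent given $\Theta$. The Brownian motions $b^i$ are then independent of each other and of $\Theta$.

Define the offline array by $\xi^{i,j}=\eta^{-1/2}(b^i_{(j+1)\eta}-b^i_{j\eta})$, adding independent entries if $K<T/\delta$. Run the whole algorithm, from time zero, on this array and on the observations contained in $\Theta$. The array and $\Theta$ have their original joint law. In particular, $E_0$ and the quantities in \eqref{eq:main} are unchanged. All iterates are square integrable, because $G$ has linear growth in $(z,\Delta y)$.

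Fix $i$, and put $e^j=\D(z^{i,j}-x^{i,j\eta})$ and $F^j=G(z^{i,j})-G(x^{i,j\eta})$. The Gaussian terms in \eqref{eq:update} and Theorem~\ref{thm:ref} cancel, so
\[
e^{j+1}=e^j-\eta F^j+\eta R^{j\eta}.
\]
Theorem~\ref{thm:mono} applies at every step, with $\mathcal E=r\delta+w_0E_0$. It places no restriction on how $z^{i,j}$ depends on the array or on the data. Expanding the square and using Young's inequality gives, for small $\eta$,
\[
\E\|e^{j+1}\|_w^2\le(1-c\eta)\,\E\|e^j\|_w^2+C\eta\,(r\delta+w_0E_0).
\]

The initial path is constant. Since $M\le1/\delta$, we have $\E|X_{t_k}-X_{t_0}|^2\le CT^2r/\delta$ and $\E|\dot{\mathbf X}_k|^2\le Cr/\delta$. So $\E\|e^0\|_w^2\le C(E_0+T^2r/\delta)$. Iterate $J=T/\eta$ times and use \eqref{eq:hardy}:
\[
\E|z_K^{i,J}-x_K^{i,T}|^2\le Ce^{-cT}(E_0+T^2r/\delta)+C(r\delta+w_0E_0).
\]
If $t_0>0$, then $w_0=e^{-\alpha T}$. When $T\ge C\ell$ with $C$ large, it follows that
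\begin{equation}\label{eq:couple}
\E|z_K^{i,J}-x_K^{i,T}|^2\le\vartheta:=C_1\delta\,(r+E_0),
\end{equation}
where $C_1$ depends only on $\Lambda$.

\medskip\noindent\textbf{Step 3: The law and the mean.}
Given $\mathcal Y_t$, the variables $z_K^{1,J}$ and $x_K^{1,T}$ have laws $\widehat\pi_t$ and $\pi_t$. Hence
\begin{equation}\label{eq:W2}
\E\,W_2^2(\widehat\pi_t,\pi_t)\le\vartheta .
\end{equation}
Put $X'=\E[X_t\mid\Theta]$. Given $\Theta$, the $x_K^{i,T}$ are independent with mean $X'$. Their average is therefore within $\sqrt{C_0r/n}$ of $X'$ in $L^2$. By \eqref{eq:couple}, this average is also within $\sqrt\vartheta$ of $\widehat X_t$.

The variable $z_K^{1,J}$ is a function of the observations and of an array independent of $\Theta$. So $\E[z_K^{1,J}\mid\Theta]$ is $\mathcal Y_t$-measurable, and by \eqref{eq:couple} it is within $\sqrt\vartheta$ of $X'$. Since $\bar X_t=\E[X'\mid\mathcal Y_t]$ is the best $\mathcal Y_t$-measurable approximation of $X'$, we get $\|X'-\bar X_t\|_{L^2}\le\sqrt\vartheta$. Altogether,
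\begin{equation}\label{eq:mean}
\|\widehat X_t-\bar X_t\|_{L^2}\le2\sqrt\vartheta+\sqrt{C_0r/n}.
\end{equation}

\medskip\noindent\textbf{Step 4: Uniformity in time.}
We show by induction over output times that $\E|\widehat X_t-X_t|^2\le9C_0r$. This is trivial at time zero. If it holds at $t_0$, then $\vartheta\le C_1(1+9C_0)\delta r\le C_0r/4$ for small $\delta$. By \eqref{eq:mean} and Step 1, $\|\widehat X_t-X_t\|_{L^2}\le3\sqrt{C_0r}$, which completes the induction. Thus $\vartheta\le C\delta r$ at every output time, and \eqref{eq:W2} and \eqref{eq:mean} give \eqref{eq:main}.
\end{proof}

\subsection{Proof of Corollaries~\ref{cor:gain} and~\ref{cor:noise}}\label{app:cor}
\begin{proof}
Put $g^{[\gamma]}(x)=\sqrt\gamma\,g(x/\sqrt\gamma)$. If $g\in\mathcal S(\Lambda,\beta)$, then $g^{[\gamma]}\in\mathcal S(\Lambda,\beta/\sqrt\gamma)$, because each scale $s_i$ is multiplied by $\gamma$.

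\medskip\noindent\textbf{Strong sensors.}
The pair $(\sqrt\gamma X_{t/\gamma},\sqrt\gamma Y_{t/\gamma})$ solves \eqref{eq:model} with drift $\gamma^{-1}f^{[\gamma]}$ and sensor $h^{[\gamma]}$. The rescaled algorithm is run on this pair, and its outputs are divided by $\sqrt\gamma$. Let $\gamma\ge4L$. By Lemma~\ref{lem:class}(b), Assumption~\ref{as:reg} holds with
\[
\Lambda=4L,\qquad M=1,\qquad \beta=3L\gamma^{-3/2}+3L\gamma^{-1/2}.
\]
If $h$ is linear, then $\nabla h=\nabla P_sh$ for arbitrarily large $s$, and we may take $\beta=6L\gamma^{-3/2}$.

The new drift is $\frac14$-Lipschitz, and \eqref{eq:sensor} is preserved. With $Q=I/4$, the left side of \eqref{eq:det} minus $2Qd\cdot q$ is at least
\[
|q|^2-|q||d|+\tfrac{15}{16}|d|^2\ge\tfrac7{16}\bigl(|q|^2+|d|^2\bigr).
\]
So Assumption~\ref{as:det} holds. Choose $n=1/\delta=\lceil C\varepsilon^{-2}\rceil$ and $T=\lceil C\ell\rceil$. The stated lower bounds on $\gamma$ imply $\beta^2\ell^3\le c$. Apply Theorem~\ref{thm:main} and undo the scaling.

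\medskip\noindent\textbf{Small noise.}
The pair $(X/\nu,Y/\nu)$ solves \eqref{eq:model} with coefficients $g^{[1/\nu^2]}$. Inequality \eqref{eq:det} is invariant under this scaling, while $\beta$ becomes $\Lambda\nu$ and $M$ becomes $\Lambda/\nu^2$. Choose $n$, $\delta$ and $T$ as above. Then $\varepsilon\le\nu$ gives $\delta M\le1$, and the condition on $\nu$ gives $\beta^2\ell^3\le c$. Theorem~\ref{thm:main} applies again.
\end{proof}

\begin{thebibliography}{99}
\small
\bibitem{AW} R. Ahlswede and A. Winter, \emph{Strong converse for identification via quantum channels}, IEEE Trans. Inform. Theory 48 (2002).
\bibitem{AHSV} A. Apte, M. Hairer, A. M. Stuart and J. Voss, \emph{Sampling the posterior: an approach to non-Gaussian data assimilation}, Physica D 230 (2007).
\bibitem{AAV} A. R. Asadi, E. Abbe and S. Verd\'u, \emph{Chaining mutual information and tightening generalization bounds}, NeurIPS, 2018.
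\bibitem{AB} J.-Y. Audibert and O. Bousquet, \emph{Combining PAC-Bayesian and generic chaining bounds}, J. Mach. Learn. Res. 8 (2007).
\bibitem{BLB} P. Bickel, B. Li and T. Bengtsson, \emph{Sharp failure rates for the bootstrap particle filter in high dimensions}, IMS Collections 3 (2008).
\bibitem{Bismut} J.-M. Bismut, \emph{Martingales, the Malliavin calculus and hypoellipticity under general H\"ormander's conditions}, Z. Wahrsch. Verw. Gebiete 56 (1981).
\bibitem{BN} J. Bohr and R. Nickl, \emph{On log-concave approximations of high-dimensional posterior measures and stability properties in non-linear inverse problems}, arXiv:2105.07835.
\bibitem{CMSV} E. Calvello, P. Monmarch\'e, A. M. Stuart and U. Vaes, \emph{Accuracy of the ensemble Kalman filter in the near-linear setting}, arXiv:2409.09800.
\bibitem{CSW} X. Cheng, D. Sanz-Alonso and N. Waniorek, \emph{Time-uniform accuracy of ensemble Kalman filters with localization}, arXiv:2609.23927.
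\bibitem{dWRS} J. de Wiljes, S. Reich and W. Stannat, \emph{Long-time stability and accuracy of the ensemble Kalman--Bucy filter for fully observed processes and small measurement noise}, arXiv:1612.06065.
\bibitem{dWT} J. de Wiljes and X. T. Tong, \emph{Analysis of a localised nonlinear ensemble Kalman Bucy filter with complete and accurate observations}, arXiv:1908.10580.
\bibitem{DM} A. Durmus and \'E. Moulines, \emph{High-dimensional Bayesian inference via the unadjusted Langevin algorithm}, Bernoulli 25 (2019).
\bibitem{MYZ} Y. Meng, S. S.-T. Yau and Z. Zhang, \emph{Tensor train methods for high-dimensional nonlinear filtering problems with correlated noise}, arXiv:2605.25677.
\bibitem{NW} R. Nickl and S. Wang, \emph{On polynomial-time computation of high-dimensional posterior measures by Langevin-type algorithms}, arXiv:2009.05298.
\bibitem{Picard} J. Picard, \emph{Efficiency of the extended Kalman filter for nonlinear systems with small noise}, SIAM J. Appl. Math. 51 (1991).
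\bibitem{Pisier} G. Pisier, \emph{Remarques sur un r\'esultat non publi\'e de B. Maurey}, S\'eminaire d'Analyse Fonctionnelle, 1980--1981.
\bibitem{RvH} P. Rebeschini and R. van Handel, \emph{Can local particle filters beat the curse of dimensionality?}, Ann. Appl. Probab. 25 (2015).
\bibitem{Trevisan} D. Trevisan, \emph{Well-posedness of multidimensional diffusion processes with weakly differentiable coefficients}, Electron. J. Probab. 21 (2016).
\bibitem{Whiteley} N. Whiteley, \emph{Dimension-free Wasserstein contraction of nonlinear filters}, arXiv:1708.01582.
\bibitem{YN} S.-T. Yau and Y.-S. Niu, \emph{An improved Yau--Yau algorithm for high dimensional nonlinear filtering problems}, arXiv:2509.16896.
\bibitem{YY} S.-T. Yau and S. S.-T. Yau, \emph{Real time solution of the nonlinear filtering problem without memory II}, SIAM J. Control Optim. 47 (2008).
\bibitem{ZK} L. Zdeborov\'a and F. Krzakala, \emph{Statistical physics of inference: thresholds and algorithms}, Adv. Phys. 65 (2016).
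\bibitem{ZSCY} J. Zhang, Z. Sun, Y. Chen and S.-T. Yau, \emph{Solving arbitrarily high-dimensional nonlinear filtering problem in real time via mean-field approximation}, arXiv:2612.38861.
\end{thebibliography}

\end{document}
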